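# The worst-case bias of AIC in seemingly unrelated regressions models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a seemingly unrelated regressions model, the bias of Akaike's information criterion (AIC) depends on the unknown covariance matrix of the responses. The largest bias over all covariance matrices is shown to equal the explicit bias of a nested rearrangement of the model, up to a relative error of order $\sqrt{\ln n/n}$. Here $n$ is the sample size minus the number of covariates. For a fixed number of responses, the result is uniform in the number and the values of the covariates, and its rate is optimal apart from the logarithm. For the leading term in the inverse sample size, the equality is exact.

## I. Introduction

Akaike's information criterion (AIC) [1] ranks fitted models by an estimate of their expected Kullback-Leibler information. In small samples this estimate tends to be too low. For normal linear regression the shortfall does not depend on the parameters, and adding it to AIC gives the unbiased AICc of Sugiura [2] and Hurvich and Tsai [3]. Exact corrections are also available for several responses with common covariates [4] and for a mixture of fixed and Gaussian covariates [5]. Work on admissibility [6] and on consistency in high dimension [7] likewise assumes that the responses share their covariates.

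In a seemingly unrelated regressions model [8], each response has its own covariates, and the shortfall depends on the true covariance matrix $\Sigma_0$. Van Velsen [9] calculated its leading term $\beta(\Sigma_0)/N$, where $N$ is the sample size, and based a correction on a lower bound $\beta^*$ of $\beta(\Sigma_0)$. We ask how large the shortfall can be. In the terminology that Mitchell, Allman and Rhodes [10] use for models with singularities and boundaries, we seek the upper least favorable correction. We know of no earlier determination of it, even at order $N^{-1}$. The estimators generally have no closed form, and the likelihood can have several modes [11].

The answer depends only on how many responses use each covariate. Give the first response all the covariates, give the second those used at least twice, and so on. The resulting nested model has an explicit bias. We show that this is asymptotically the worst-case bias of the original model, whether the number of covariates is bounded, proportional to $N$, or so close to $N$ that the residual degrees of freedom diverge arbitrarily slowly.

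The results are stated in Sec. II and evaluated for the candidate models of Ref. [9] in Sec. III. Their scope is discussed in Sec. IV. Appendix A gives a canonical form and treats the nested model, Appendix B finds the supremum of $\beta$, and Appendix C proves a uniform expansion of the bias. Appendices D and E establish the general upper bound and its sharpness.

## II. Worst-case bias and the nested rearrangement

Let
$$Y=ZB_0+\mathcal E, \tag{1}$$
where $Y$ is $N\times p$, $Z$ is a known $N\times M$ matrix of rank $M\ge1$, and the rows of $\mathcal E$ are independent $N_p(0,\Sigma_0)$ with $\Sigma_0$ positive definite. The candidate model leaves the covariance matrix free and allows $B_{mi}\neq0$ only for $m\in\mathcal J_i$. It has $K=\sum_i|\mathcal J_i|$ coefficients, and some $\mathcal J_i$ may be empty. We assume that $B_0$ obeys these restrictions, that unused covariates have been deleted, and that
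$$n=N-M\ge p+2 .$$
Throughout, $C$ denotes positive constants that depend only on $p$.

Let $\mathcal L$ be the log-likelihood and $(\hat B,\hat\Sigma)$ its global maximizer. With $E_0$ the expectation under Eq. (1), put
$$\Delta(B,\Sigma)=E_0\{-2\mathcal L(B,\Sigma)\},\qquad {\rm AIC}=-2\mathcal L(\hat B,\hat\Sigma)+2K+p(p+1). \tag{2}$$
The quantity of interest is the amount by which AIC underestimates its target,
$$b(\Sigma_0)=E_0\{\Delta(\hat B,\hat\Sigma)\}-E_0\{{\rm AIC}\}. \tag{3}$$
For fixed $M$, Ref. [9] gives $b=N^{-1}\beta+o(N^{-1})$, with
$$\beta(\Sigma_0)=6K(p+1)+2{\rm Tr}({\rm Tr_S}P_0)^2-3{\rm Tr}P_0P_0^{\rm T_S}-3{\rm Tr}({\rm Tr_R}P_0)({\rm Tr_R}P_0^{\rm T})+p(p+1)^2. \tag{4}$$
Here $P_0$ is the hat matrix of generalized least squares with covariance matrix $\Sigma_0$. The symbols ${\rm Tr_S}$ and ${\rm Tr_R}$ are the partial traces over subjects and responses, and ${\rm T_S}$ is the partial transpose over subjects. The AICc of Ref. [9] adds $\beta^*/N$ to AIC, where
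$$\beta^*=3K(p+1)+2K^2/p+p(p+1)^2\le\beta(\Sigma_0). \tag{5}$$

Let $\mu_m$ be the number of responses that use covariate $m$, and label the covariates so that $\mu_1\ge\dots\ge\mu_M$. For $j=1,\dots,p$, define
$$\lambda_j=\#\{m:\mu_m\ge j\},\qquad \nu_j=N-\lambda_j. \tag{6}$$
Thus $\lambda$ is the partition of $K$ conjugate to $\mu$, and $\lambda_1=M$. We call a model *nested* if its sets $\mathcal J_i$ are totally ordered by inclusion. The *nested rearrangement* of a model has the sets $\mathcal J_j^\downarrow=\{1,\dots,\lambda_j\}$. When correctly specified, it has the same value of $b$ for every $\Sigma_0$, namely
$$b^\downarrow=\sum_{j=1}^p\frac{N(N+\lambda_j)(\nu_j-1)}{(\nu_j-p+j-1)(\nu_j-p+j-2)}-Np-2K-p(p+1). \tag{7}$$
This formula combines known facts. The likelihood of a nested model factorizes into univariate regressions [12], and each summand is the penalty of DelSole and Tippett [5] for one of them.

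Our main result, proved in Appendices A–D, is that for all $N$, $Z$ and $\mathcal J_1,\dots,\mathcal J_p$ as above,
$$b^\downarrow\;\le\;\sup_{\Sigma_0}b(\Sigma_0)\;\le\;\Bigl(1+C\sqrt{\frac{\ln n}{n}}\Bigr)\,b^\downarrow . \tag{8}$$
No condition is placed on $M/N$ or on the conditioning of $Z$.

At order $N^{-1}$ there is no error term. In Appendix B, we prove that for every $Z$
$$\sup_{\Sigma_0}\beta(\Sigma_0)=\beta^\downarrow:=3K(2p+1)+2\sum_{j=1}^p\lambda_j^2-3\sum_{m=1}^M\mu_m^2+p(p+1)^2, \tag{9}$$
and that the supremum is attained if and only if the model is nested. In particular, $\beta$ is constant in $\Sigma_0$ exactly for nested models.

To pass from $\beta$ to $b$, the expansion of Ref. [9] must hold uniformly as $\Sigma_0$ degenerates. In Appendix C, we show that for $M\le N/2$ and $N\ge C$,
$$\Bigl|\,b(\Sigma_0)-\frac{\beta(\Sigma_0)}N\Bigr|\le C\Bigl(\frac KN+\frac1{\sqrt N}\Bigr)\frac{\beta(\Sigma_0)}N . \tag{10}$$
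This also extends the expansion to all $K=o(N)$.

The error term in Eq. (8) cannot be dropped. Take $p=2$, orthonormal covariates, two disjoint sets $\mathcal J_1,\mathcal J_2$ of equal size, and $\Sigma_0$ equal to the identity. In Appendix E, we show that for each fixed even $n\ge4$,
$$\liminf_{N\to\infty}\frac{b(\Sigma_0)}{b^\downarrow}\ge\frac{n-3}{n-1}\Bigl\{1+2^{2-n}\binom{n-2}{n/2-1}\Bigr\}. \tag{11}$$
The right-hand side exceeds one for $n\ge12$ and equals $1+\sqrt{2/(\pi n)}+O(n^{-1})$. Hence the rate in Eq. (8) is optimal up to the factor $\sqrt{\ln n}$.

## III. A numerical illustration

The simulation of Ref. [9] has two responses with disjoint sets of covariates and error correlation $\rho$. Then $\mu_m=1$ and $\lambda=(K,0)$, so that
$$\beta^*=(K+3)(K+6),\qquad\beta^\downarrow=2(K+3)^2 .$$
By Appendix A, $b$ tends to $b^\downarrow$ as $\rho\to1$, for any values of the covariates. Table I compares this limit with the correction made by AICc. For the largest model at $N=15$, AICc adds $13.9$ while the limiting bias is $211.3$.

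**Table I.** The correction of Ref. [9], the worst-case leading term, and the exact limit of $b$ as $\rho\to1$. The entries are evaluated from Eqs. (5), (9) and (7).

| $N$ | $K$ | $\beta^*/N$ | $\beta^\downarrow/N$ | $b^\downarrow$ |
|---|---|---|---|---|
| 15 | 4 | 4.7 | 6.5 | 12.9 |
| 15 | 6 | 7.2 | 10.8 | 29.3 |
| 15 | 8 | 10.3 | 16.1 | 68.8 |
| 15 | 10 | 13.9 | 22.5 | 211.3 |
| 50 | 4 | 1.4 | 2.0 | 2.3 |
| 50 | 10 | 4.2 | 6.8 | 9.3 |

For general $p$, the bounds $\sum\lambda_j^2\le K^2$ and $\sum\mu_m^2\ge K$ give $\beta^\downarrow\le p\beta^*$. The factor $p$ is approached for disjoint sets as $K\to\infty$. For such models with $1\ll K\ll N$, AICc removes a fraction of about $1/p$ of the worst-case bias.

## IV. Discussion

The smallest constant that can be added to AIC so that it never underestimates its target on average is $\sup b$. Equation (8) identifies this constant asymptotically, and computing it requires only counting. The mechanism is that strongly correlated responses pool their covariates: the linear combination of responses with the smallest error variance is in effect fitted with all $M$ of them.

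The number of responses is fixed in our analysis, and $C$ is not explicit. At the sample sizes of Table I, we therefore claim $b^\downarrow$ as an exact limit and as a lower bound on the worst case. We do not know whether the logarithm in Eq. (8) is needed. Underspecified models and the selection performance of ${\rm AIC}+b^\downarrow$ are not treated.

## Appendix A: Canonical form and the nested model

We write $|\cdot|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product and $\|\cdot\|$ for the operator norm. A scalar added to a matrix stands for a multiple of the identity.

### 1. Canonical form

Factor $Z=F\Gamma$, where $F$ has orthonormal columns and $\Gamma$ is invertible and upper triangular, with columns $t_1,\dots,t_M$. Complete $F$ to an orthogonal matrix $O$, and choose any $g$ with $gg^{\rm T}=\Sigma_0^{-1}$. The matrix $\Xi=O^{\rm T}\mathcal Eg$ has independent standard normal entries. Let $G$ consist of its first $M$ rows, and let $S$ be the $p\times p$ cross-product matrix of the other $n$ rows. Then $S$ is standard Wishart with $n$ degrees of freedom and independent of $G$.

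The matrices $\Gamma Bg$ allowed by the model form the $K$-dimensional space
$$W=t_1U_1\oplus\dots\oplus t_MU_M. \tag{A1}$$
Here $U_m$ is the $\mu_m$-dimensional space spanned by the rows $i$ of $g$ with $m\in\mathcal J_i$. Let $A$ be the orthogonal projection onto $W$ and $\{w_k\}$ an orthonormal basis of $W$. Put
$$a_{\rm S}=\sum_kw_k^{\rm T}w_k,\qquad a_{\rm R}=\sum_kw_kw_k^{\rm T},\qquad\tau=\sum_{k,l}{\rm Tr}(w_kw_l^{\rm T})^2 .$$
As observed in Ref. [9], whitening turns $P_0$ into an orthogonal projection and preserves the three traces in Eq. (4). Thus
$$\beta=6K(p+1)+2|a_{\rm S}|^2-3\tau-3|a_{\rm R}|^2+p(p+1)^2. \tag{A2}$$

The transformed estimation error $\hat w=\Gamma(\hat B-B_0)g$ minimizes ${\rm Det}\{S+(G-w)^{\rm T}(G-w)\}$ over $w\in W$. From now on $\hat\Sigma$ denotes the transformed covariance estimator, so that
$$R=G-\hat w,\qquad N\hat\Sigma=S+R^{\rm T}R,\qquad\Theta=\hat\Sigma^{-1},\qquad A(R\Theta)=0. \tag{A3}$$
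The last relation is the normal equation.

The minimizer is almost surely unique. Indeed, the minimal log-determinant is concave in $S$, hence differentiable almost everywhere. Every minimizer provides the supergradient $\Theta/N$, and $\Theta$ determines $\hat w$. Moreover, $R$ and $\Theta$ depend on $G$ only through $G-AG$.

The normal equation gives ${\rm Tr}\,\Theta G^{\rm T}G={\rm Tr}\,\Theta\hat w^{\rm T}\hat w+{\rm Tr}\,\Theta R^{\rm T}R$. Therefore
$$b=E_0L-2Np-2K-p(p+1),\qquad L={\rm Tr}\,\Theta(N+S+G^{\rm T}G). \tag{A4}$$
We use two bounds that hold for every $W$:
$$L\le Np+N\,{\rm Tr}\,S^{-1}(N+G^{\rm T}G),\qquad |R|^2\le\|S\|\bigl\{(1+{\rm Tr}\,S^{-1}G^{\rm T}G)^p-1\bigr\}. \tag{A5}$$
The first follows from $N\hat\Sigma\ge S$. Its right-hand side has mean $Np+N(N+M)p/(n-p-1)$. The second follows by comparing $\hat w$ with $w=0$:
$$1+{\rm Tr}\,S^{-1}R^{\rm T}R\le{\rm Det}(1+S^{-1}R^{\rm T}R)\le{\rm Det}(1+S^{-1}G^{\rm T}G)\le(1+{\rm Tr}\,S^{-1}G^{\rm T}G)^p .$$

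### 2. The nested model

For the sets $\mathcal J_j^\downarrow$, choose $g$ lower triangular. Then $W$ is the space $W^\downarrow$ of matrices whose column $j$ vanishes below row $\lambda_j$, whatever $\Sigma_0$ is.

The likelihood factorizes into the regressions of column $j$ of $\Xi$ on the first $\lambda_j$ coordinate vectors and on the $q=p-j$ later columns. Let $\hat\sigma_j^2$ be the fitted variance. Let $\theta_j$ have zeros before position $j$, one at position $j$, and minus the fitted coefficients of the later columns after it. Then $\Theta=\sum_j\theta_j\theta_j^{\rm T}/\hat\sigma_j^2$ and
$$L=Np+\sum_j\bigl(N|\theta_j|^2+|\Xi_j\theta_j|^2\bigr)/\hat\sigma_j^2,$$
where $\Xi_j$ consists of the first $\lambda_j$ rows of $\Xi$. The quantities $\Xi_j$, $\theta_j$ and $N\hat\sigma_j^2\sim\chi^2_{\nu_j-q}$ are independent, and $E_0|\theta_j|^2=1+q/(\nu_j-q-1)$. This gives Eq. (7).

The summand in Eq. (7) is at least $N(N+\lambda_j)\{\nu_j^{-1}+2(q+1)\nu_j^{-2}\}$, which is at least $N+2\lambda_j+2\lambda_j^2/\nu_j+2(q+1)$. Hence
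$$b^\downarrow\ge2\kappa\ge2M^2/n,\qquad\kappa=\sum_j\lambda_j^2/\nu_j. \tag{A6}$$

### 3. The lower bound in Eq. (8)

For an arbitrary model, take $g_{ij}=(it)^{j-1}$ and $\Sigma_0=(gg^{\rm T})^{-1}$, and let $t\downarrow0$. This is the usual degeneration to a generic initial subspace. Any $\mu_m$ rows of $g$ have an invertible Vandermonde block in their first $\mu_m$ columns. After multiplication by the inverse of this block, the remaining columns are $O(t)$. So $U_m$ tends to the span of the first $\mu_m$ coordinate vectors, and $W\to W^\downarrow$. For $p=2$, the rows $(1,t)$ and $(-1,t)$ give the same limit and correspond to $\rho\to1$.

By Eq. (A5) the minimizers remain bounded, so they converge almost surely to the unique minimizer for $W^\downarrow$. The bound on $L$ in Eq. (A5) allows dominated convergence, and $b(\Sigma_0)\to b^\downarrow$.

At $W^\downarrow$ we have $a_{\rm S}={\rm diag}(\lambda)$, $a_{\rm R}={\rm diag}(\mu)$ and $\tau=K$. Thus $\beta(\Sigma_0)\to\beta^\downarrow$ as well.

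## Appendix B: Proof of Eq. (9)

In view of Eq. (A2) and the limit just found, it suffices to prove
$$2|a_{\rm S}|^2-3\tau\le2\sum_j\lambda_j^2-3K,\qquad|a_{\rm R}|^2\ge\sum_m\mu_m^2. \tag{B1}$$
Let $W_m$ be the sum of the first $m$ terms in Eq. (A1). Its elements vanish below row $m$, and those that also vanish in row $m$ belong to $W_{m-1}$.

### 1. The first inequality

Write $x\wedge y=xy^{\rm T}-yx^{\rm T}$. Let $A^{lm}$ be the $p\times p$ block of $A$ that couples rows $l$ and $m$, and define
$$J=\tfrac12\sum_{k,l}|w_k\wedge w_l|^2=|a_{\rm S}|^2-\tau,\qquad\omega=\sum_{l\ne m}|A^{lm}|^2=K-\sum_m|A^{mm}|^2 .$$
We have $\tau=\sum_{l,m}{\rm Tr}(A^{lm})^2$, and the diagonal blocks are symmetric. Hence $\tau\ge K-2\omega$, and
$$2|a_{\rm S}|^2-3\tau=2J-\tau\le2(J+\omega)-K .$$
Since $\sum_j\lambda_j^2=\sum_{l,m}\min(\mu_l,\mu_m)=\sum_m(2m-1)\mu_m$, it remains to show that
$$J+\omega\le2\sum_m(m-1)\mu_m. \tag{B2}$$

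Let $J_m$ and $\omega_m$ be the corresponding quantities for $W_m$. Both vanish for $m=1$. For $m\ge2$, choose an orthonormal basis of $W_m\ominus W_{m-1}$ that diagonalizes the squared norm of row $m$. Omitting zero rows, its elements have the form
$$\begin{pmatrix}s_ky_k\\c_ku_k^{\rm T}\end{pmatrix},\qquad s_k\ge0,\quad c_k>0,\quad s_k^2+c_k^2=1,\quad k=1,\dots,\mu_m,$$
where the $u_k\in\mathbb R^p$ are orthonormal. We set $y_k=0$ if $s_k=0$. The other $y_k$ are orthonormal $(m-1)\times p$ matrices, orthogonal to $W_{m-1}$.

Passing from $W_{m-1}$ to $W_m$ adds positive semidefinite matrices to the old diagonal blocks, which cannot decrease their norms. The new diagonal block has squared norm $\sum c_k^4$. Therefore
$$\omega_m-\omega_{m-1}\le\sum_k(1-c_k^4)=\sum_k(2s_k^2-s_k^4). \tag{B3}$$

With $x$ running over an orthonormal basis of $W_{m-1}$,
$$\begin{aligned}J_m-J_{m-1}={}&\sum_{l,x}\bigl(s_l^2|x\wedge y_l|^2+2c_l^2|xu_l|^2\bigr)+\tfrac12\sum_{k,l}s_k^2s_l^2|y_k\wedge y_l|^2\\&+\sum_{k\ne l}|s_kc_l\,y_ku_l-s_lc_k\,y_lu_k|^2 .\end{aligned}$$
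Over a complete orthonormal basis of the $(m-1)\times p$ matrices, one has $\sum_x|x\wedge y|^2=2(m-2)|y|^2$ and $\sum_x|xu|^2=(m-1)|u|^2$. The basis of $W_{m-1}$ and the nonzero $y_k$ together form part of such a basis. With $\xi_{kl}=|y_ku_l|$, we obtain
$$J_m-J_{m-1}\le2(m-1)\mu_m-2\sum_ks_k^2-2\sum_{k,l}c_l^2\xi_{kl}^2+\sum_{k\ne l}(s_kc_l\xi_{kl}+s_lc_k\xi_{lk})^2. \tag{B4}$$

Put $\alpha_{kl}=c_l^2+s_k^4/2$. Both $\alpha_{kl}\ge c_l^2$ and $\alpha_{kl}\ge\sqrt2\,c_ls_k^2$ hold, so
$$\frac{s_k^2c_l^2}{\alpha_{kl}}+\frac{s_l^2c_k^2}{\alpha_{lk}}\le\min\Bigl\{s_k^2+s_l^2,\ (c_k^2+c_l^2)^{1/2}\Bigr\}\le1 .$$
The last step uses that $s_k^2+s_l^2$ and $c_k^2+c_l^2$ add up to two. The Cauchy-Schwarz inequality now gives
$$(s_kc_l\xi_{kl}+s_lc_k\xi_{lk})^2\le\alpha_{kl}\xi_{kl}^2+\alpha_{lk}\xi_{lk}^2 .$$
Because $\sum_l\xi_{kl}^2\le1$, the last sum in Eq. (B4) is at most $2\sum_{k,l}c_l^2\xi_{kl}^2+\sum_ks_k^4$. Adding Eqs. (B3) and (B4) shows that $J+\omega$ increases by at most $2(m-1)\mu_m$. This proves Eq. (B2).

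### 2. The second inequality and the case of equality

Put $e_m=(a_{\rm R})_{mm}-\mu_m$. Since $W_m$ is supported on the first $m$ rows, $e_1+\dots+e_m\ge0$, with equality at $m=M$. The $\mu_m$ are nonincreasing, so summation by parts gives $\sum\mu_me_m\ge0$. Thus
$$|a_{\rm R}|^2\ge\sum_m(\mu_m+e_m)^2\ge\sum_m\mu_m^2+\sum_me_m^2,$$
which completes Eq. (B1).

Suppose that $\beta(\Sigma_0)=\beta^\downarrow$. Then all $e_m$ vanish, so the elements of $W\ominus W_m$ vanish in the first $m$ rows. Hence $A$ is block diagonal, $A^{mm}$ is the projection onto $U_m$, and $\tau=K$. Equality in the first part of Eq. (B1) then reads
$$\sum_{l,m}{\rm Tr}A^{ll}A^{mm}=\sum_{l,m}\min(\mu_l,\mu_m).$$
This forces $U_1\supseteq\dots\supseteq U_M$. Each $\mathcal J_i$ is therefore an initial segment, and the model is nested. Conversely, a nested model is its own rearrangement after relabeling the responses.

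## Appendix C: Proof of Eq. (10)

We write $X=O_*(x)$ if $(E_0|X|^q)^{1/q}\le C_{p,q}\,x$ for each fixed $q$, once $n$ exceeds a threshold depending on $p$ and $q$. By Hölder's inequality, such estimates can be multiplied. Standard Gaussian and Wishart moments give
$$G=O_*(\sqrt K),\qquad S-n=O_*(\sqrt n),\qquad S^{-1}=O_*(1/n).$$

Let $M\le N/2$, $\varepsilon=K/N+N^{-1/2}$ and $\eta=\varepsilon K^2/N$. Note that $\varepsilon^2\le CK/N$. By Eq. (A5), $R=O_*(\sqrt K)$. Define
$$r=G-AG,\qquad h=r-R\in W,\qquad Q=(S+r^{\rm T}r)/N=1+D .$$
Then $\Theta$ and $Q^{-1}$ are $O_*(1)$, while $D=(S-n)/N+O_*(K/N)$ and $\Theta-1$ are $O_*(\varepsilon)$. Averaging Eq. (A4) over $AG$ and using the normal equation, we find
$$E_0L=Np+E_0{\rm Tr}\,\Theta(N+a_{\rm S}+h^{\rm T}h). \tag{C1}$$

### 1. Elimination of the iterated estimator

The normal equation says $h=A\{R(\Theta-1)\}$, so $h=O_*(\sqrt K\varepsilon)$. Hence
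$$N(Q-\hat\Sigma)=h^{\rm T}r+r^{\rm T}h-h^{\rm T}h=O_*(K\varepsilon).$$
It follows successively that
$$\Theta-Q^{-1}=O_*(K\varepsilon/N),\qquad\Theta=1-D+O_*(\varepsilon^2),\qquad h=-A(rD)+O_*(\sqrt K\varepsilon^2).$$
Using $Q^{-1}\Theta=1-2D+O_*(\varepsilon^2)$ and $\langle h,r\rangle=0$, we get
$$N\,{\rm Tr}(\Theta-Q^{-1})=N\,{\rm Tr}\,Q^{-1}\Theta(Q-\hat\Sigma)=4|A(rD)|^2-|h|^2+O_*(K\varepsilon^3).$$
Also ${\rm Tr}\,\Theta h^{\rm T}h=|h|^2+O_*(K\varepsilon^3)$ and ${\rm Tr}(\Theta-Q^{-1})a_{\rm S}=O_*(\eta)$. Since $K\varepsilon^3\le C\eta$, Eq. (C1) becomes
$$E_0L=Np+E_0{\rm Tr}\,Q^{-1}(N+a_{\rm S})+4E_0|A(rD)|^2+O(\eta). \tag{C2}$$

### 2. The expectations

The covariance operator of $r$ is $1-A$, so
$$\gamma:=\tfrac12\sum_kE_0|w_k^{\rm T}r+r^{\rm T}w_k|^2=K(p+1)-|a_{\rm R}|^2-\tau,\qquad0\le\gamma\le K(p+1).$$
For a fixed $p\times p$ matrix $X$, we have $E_0\langle X,S-n\rangle^2=n|X+X^{\rm T}|^2/2$. Consequently
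$$E_0|A(rD)|^2=\gamma/N+O(\eta). \tag{C3}$$

Let $X$ now be $\Xi$ with $G$ replaced by $r$. It is standard normal on the orthogonal complement of $W$, where the elements of $W$ are padded with zero rows. The function $\phi=\frac12\ln{\rm Det}X^{\rm T}X$ satisfies $\langle X,\nabla\phi\rangle=p$, and its Laplacian on all $N\times p$ matrices is $(N-p-1){\rm Tr}(X^{\rm T}X)^{-1}$. Its first two derivatives are bounded by constant multiples of powers of $\|S^{-1}\|$, so Gaussian integration by parts [13] applies. Subtracting the second derivatives along the $w_k$ from the Laplacian gives
$$Np=E_0{\rm Tr}\,Q^{-1}(N-p-1-a_{\rm S})+\frac1{2N}\sum_kE_0\bigl|Q^{-1/2}(w_k^{\rm T}r+r^{\rm T}w_k)Q^{-1/2}\bigr|^2 .$$
The last term is $\gamma/N+O(\eta)$, because each $w_k^{\rm T}r$ is $O_*(1)$. Hence
$$E_0{\rm Tr}\,Q^{-1}(N+a_{\rm S})=Np+E_0{\rm Tr}\,Q^{-1}(2a_{\rm S}+p+1)-\gamma/N+O(\eta). \tag{C4}$$

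Finally, $E_0D=-a_{\rm S}/N$ and $E_0D^2=(p+1)/N+O(\varepsilon K/N)$, so
$$E_0Q^{-1}=1+(a_{\rm S}+p+1)/N+O(\varepsilon K/N).$$
Combining this with Eqs. (A4) and (C2)–(C4) yields
$$b=N^{-1}\bigl\{{\rm Tr}(2a_{\rm S}+p+1)(a_{\rm S}+p+1)+3\gamma\bigr\}+O(\eta).$$
The expression in braces is $\beta$ of Eq. (A2), and it is at least $2K^2/p$. This proves Eq. (10).

## Appendix D: The upper bound in Eq. (8)

We may assume $p\ge2$, since every model with $p=1$ is nested. For bounded $n$, Eq. (A5) gives $b\le CN^2$, while Eq. (A6) and $N\le(n+1)M$ give $b^\downarrow\ge N^2/C$. We may therefore also assume that $n$ is large. Put
$$\sigma=\sum_j\nu_j^{-1},\qquad d_j=\nu_1+\dots+\nu_j=jN-\sum_m\min(\mu_m,j).$$
Since $N^2\sigma=Np+K+\kappa$, Eqs. (A4) and (A6) imply
$$b-b^\downarrow\le E_0L-2N^2\sigma-p(p+1). \tag{D1}$$

Call a $p\times j$ matrix with orthonormal columns a $j$-frame. For a positive definite $p\times p$ matrix $H$, we use the majorization bound
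$${\rm Tr}\,x^{\rm T}Hx\ge d_j\ \text{ for all $j$ and all $j$-frames }x\quad\Longrightarrow\quad{\rm Tr}\,H^{-1}\le\sigma. \tag{D2}$$
To see this, let $h_1\le\dots\le h_p$ be the eigenvalues of $H$. The partial sums of $h_i-\nu_i$ are nonnegative and $1/(h_i\nu_i)$ is nonincreasing. Summation by parts gives $\sum_i(h_i-\nu_i)/(h_i\nu_i)\ge0$, which is the claim.

We distinguish three ranges of $M$, using a small constant $\delta>0$ that depends only on $p$.

### 1. The range $M\le\sqrt N$

Apply Eq. (10) to the model, then Eq. (9), then Eq. (10) to the nested rearrangement. This gives $b\le(1+CN^{-1/2})b^\downarrow$.

### 2. The range $\sqrt N\le M\le\delta N$

Let $\mathcal U$ be the set of symmetric matrices with $\|\Sigma-1\|\le1/2$. For $\Sigma\in\mathcal U$, let $R_\Sigma$ be the residual of $G$ after projection onto $W$ in the inner product $\langle x\Sigma^{-1},y\rangle$. The linear map $G\mapsto R_\Sigma$ and its $\Sigma$-derivatives of any fixed order have operator norms bounded independently of $W$ and $M$.

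Write $R_\Sigma^{\rm T}R_\Sigma=\Psi(\Sigma)+\zeta(\Sigma)$, where $\Psi$ is the mean. Then $\Psi$ and its derivatives are $O(K)$. The entries of $\zeta$ and of its derivatives are centered Gaussian quadratic forms, and are $O_*(\sqrt K)$. By Sobolev's inequality on $\mathcal U$, the suprema of $\zeta$ and of its first derivative are also $O_*(\sqrt K)$.

For small $\delta$ and symmetric $V$ with $\|V-1\|\le1/8$, the map $\Sigma\mapsto\{nV+\Psi(\Sigma)\}/N$ sends $\mathcal U$ into its interior with Lipschitz constant at most $1/2$. Let $\Phi(V)$ be its fixed point. By implicit differentiation, $\Phi(V)-V$ and its first two derivatives are $O(K/N)$.

The events $\|S/n-1\|\le1/8$ and $|G|^2\le2p\delta N$ fail with probability exponentially small in $N$. All terms below have polynomially bounded moments, so inserting or removing the indicators of these events changes expectations by $O(1/N)$. We keep the first indicator wherever $\Phi$ appears.

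On the two events, Eq. (A5) gives $\hat\Sigma\in\mathcal U$ for small $\delta$, and Eq. (A3) gives
$$N\hat\Sigma=S+\Psi(\hat\Sigma)+\zeta(\hat\Sigma).$$
With $\Sigma_S=\Phi(S/n)$, the contraction property yields $\hat\Sigma-\Sigma_S=O_*(\sqrt K/N)$. Taylor's formula improves this to
$$\hat\Sigma-\Sigma_S=\{N-\Psi'(\Sigma_S)\}^{-1}\zeta(\Sigma_S)+O_*(K/N^2),$$
where $\Psi'$ is the derivative of $\Psi$, acting on symmetric matrices. Thus
$$\Theta=\Sigma_S^{-1}+\Lambda+O_*(K/N^2),\qquad\Lambda=O_*(\sqrt K/N),\qquad E_0(\Lambda\mid S)=0 .$$
The matrix $G^{\rm T}G-M=O_*(\sqrt K)$ is centered and independent of $S$. Hence
$$E_0L=E_0f(S/n)+O(K/N),\qquad f(V)={\rm Tr}\,\Phi(V)^{-1}(N+M+nV).$$

Write $f(V)=(N+M){\rm Tr}\,V^{-1}+np+\psi(V)$. The function $\psi$ and its first two derivatives are $O(K)$, so $E_0\psi(S/n)=\psi(1)+O(K/N)$. Since $E_0{\rm Tr}(S/n)^{-1}=np/(n-p-1)$, we obtain
$$E_0L=f(1)+p(p+1)+O(K/N).$$
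Here $f(1)=2N^2\,{\rm Tr}\,H^{-1}$, with $H=N\Phi(1)=n+\Psi(\Phi(1))$.

For a $j$-frame $x$, the matrix $Gx$ is standard normal and $R_\Sigma x\in Gx+Wx$. By Eq. (A1), $\dim Wx\le\sum_m\min(\mu_m,j)$. Therefore
$${\rm Tr}\,x^{\rm T}Hx\ge nj+Mj-\dim Wx\ge d_j .$$
Equations (D1) and (D2) now give $b-b^\downarrow\le CK/N$. By Eq. (A6), this is at most $Cb^\downarrow/M\le Cb^\downarrow/\sqrt N$.

### 3. The range $M\ge\delta N$

Pad the elements of $W$ with zero rows. We claim that, with probability at least $1-Cn^{-2}$,
$$|(\Xi-w)x|^2\ge\bigl(1-C\sqrt{\ln n/n}\bigr)d_j\qquad\text{for all $w\in W$, all $j$ and all $j$-frames $x$.} \tag{D3}$$

Fix $j$ and write $\nu=\nu_j\ge n$. Delete the first $\lambda_j$ rows, which can only decrease the left-hand side, and call the results $\Xi'$ and $W'$. As $\Gamma$ is triangular, this removes from Eq. (A1) exactly the terms with $\mu_m\ge j$, and the remaining sum is still direct. Thus $\dim W'=j\nu-d_j$. Note also that $d_j\ge\nu$.

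For a dense set of frames $x$, the map $w\mapsto wx$ is injective on $W'$, because all remaining $U_m$ have dimension less than $j$. For such $x$, the squared distance from $\Xi'x$ to $W'x$ is $\langle\Xi',\Pi_x\Xi'\rangle$, where $\Pi_x$ is an orthogonal projection of rank $d_j$ on the $\nu\times p$ matrices. By Cramer's rule, its entries are ratios $q_\alpha(x)/q(x)$ of polynomials of degree at most $2p\nu$ in the entries of $x$. The denominator is a Gram determinant and is positive on the dense set.

We use Warren's bound in the form given in Ref. [14]: $s$ real polynomials of degree at most $d$ in $\ell$ variables, with $s\ge\ell\ge2$, have at most $(50ds/\ell)^\ell$ sign patterns, zeros included. Apply it to the polynomials $q_\alpha-zq$, with $z$ running over the multiples of $(p\nu)^{-2}$ in $[-1,1]$. There are at most $\nu^C$ patterns. Two frames with the same pattern have projections whose entries differ by at most $(p\nu)^{-2}$, so the projections differ by at most $(p\nu)^{-1}$ in operator norm.

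Choose one frame for each pattern. By the bound $\Pr\{\chi_d^2\le(1-u)d\}\le e^{-du^2/4}$ [15], all the chosen frames satisfy
$$\langle\Xi',\Pi_x\Xi'\rangle\ge\bigl(1-C\sqrt{\ln\nu/\nu}\bigr)d_j$$
with probability at least $1-\nu^{-2}$. Except with probability exponentially small in $\nu$, we also have $|\Xi'|^2\le2p\nu$. Passing to any other frame of the dense set then costs at most $2$. Continuity in $x$ for each fixed $w$, together with $\ln\nu/\nu\le\ln n/n$, proves Eq. (D3).

Take $w=\hat w$ in Eq. (D3). By Eq. (D2), on this event
$${\rm Tr}\,\Theta\le N\sigma\bigl(1+C\sqrt{\ln n/n}\bigr).$$
We have $L\le(N+\|\Xi^{\rm T}\Xi\|)\,{\rm Tr}\,\Theta$ and $E_0\|\Xi^{\rm T}\Xi\|\le N+C\sqrt N$. By Eq. (A5), $L=O_*(N^2/n)$, so the complementary event contributes $O(N^2/n^2)$ to $E_0L$. As $\sigma\le p/n$,
$$E_0L\le2N^2\sigma+C\frac{N^2}n\sqrt{\frac{\ln n}n}.$$
Equation (A6) gives $b^\downarrow\ge2\delta^2N^2/n$. Together with Eq. (D1), this completes the proof of Eq. (8).

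## Appendix E: Proof of Eq. (11)

Let $|\mathcal J_1|=|\mathcal J_2|=k$, so that $N=2k+n$. The residual has the form
$$R=\begin{pmatrix}y_1&v_2\\v_1&y_2\end{pmatrix}.$$
The vectors $y_1,y_2\in\mathbb R^k$ are chosen by the fit. The vectors $v_1,v_2$ are standard normal, so $|v_i|^2=k\{1+o_p(1)\}$ as $k\to\infty$.

The variables $s_\pm=(S_{11}+S_{22})/2\pm S_{12}$ are independent $\chi_n^2$. Let $s=\min(s_+,s_-)$. The fit may make the two columns of $R$ equal or opposite, and the better of these choices gives
$${\rm Det}(N\hat\Sigma)\le{\rm Det}\,S+2(|v_1|^2+|v_2|^2)s=2Ns\{1+o_p(1)\}.$$
On the other hand, the Cauchy-Binet formula gives
$${\rm Det}(N\hat\Sigma)\ge{\rm Det}\,R^{\rm T}R\ge|y_1y_2^{\rm T}-v_2v_1^{\rm T}|^2\ge(|y_1||y_2|-|v_1||v_2|)^2 .$$
Hence $|y_1||y_2|=k\{1+o_p(1)\}$, and
$${\rm Tr}(N\hat\Sigma)\ge|v_1|^2+|v_2|^2+2|y_1||y_2|=2N\{1+o_p(1)\}.$$

For a $2\times2$ matrix, the trace of the inverse is the trace divided by the determinant. So ${\rm Tr}\,\Theta\ge N\{1+o_p(1)\}/s$. Since $G^{\rm T}G/N\to1$ in probability, Eq. (A4) and Fatou's lemma give
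$$\liminf_{N\to\infty}\frac b{2N^2}\ge E_0\frac1s=\frac2{n-2}\Pr(\chi^2_{n-2}<\chi^2_n),$$
with independent chi-squared variables on the right.

For even $n$, these variables are arrival times in two independent Poisson processes of equal rate. The probability is therefore that of at least $n/2-1$ heads in $n-2$ fair tosses, which is
$$\frac12\Bigl\{1+2^{2-n}\binom{n-2}{n/2-1}\Bigr\}.$$
Finally, Eq. (7) with $\lambda=(2k,0)$ gives $b^\downarrow/(2N^2)\to(n-1)/\{(n-2)(n-3)\}$. Dividing the two estimates proves Eq. (11).

## References

[1] Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In *2nd International Symposium on Information Theory*, Ed. B. N. Petrov and F. Csaki, pp. 267–281. Budapest: Akademiai Kiado.

[2] Sugiura, N. (1978). Further analysis of the data by Akaike's information criterion and the finite corrections. *Comm. Statist.* **A7**, 13–26.

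[3] Hurvich, C. M. and Tsai, C.-L. (1989). Regression and time series model selection in small samples. *Biometrika* **76**, 297–307.

[4] Bedrick, E. J. and Tsai, C.-L. (1994). Model selection for multivariate regression in small samples. *Biometrics* **50**, 226–231.

[5] DelSole, T. and Tippett, M. K. (2021). Correcting the corrected AIC. *Statist. Probab. Lett.* **173**, 109064.

[6] Matsuda, T. (2022). Inadmissibility of the corrected Akaike information criterion. arXiv:2211.09326.

[7] Bai, Z., Fujikoshi, Y. and Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

[8] Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *J. Am. Statist. Assoc.* **57**, 348–368.

[9] van Velsen, J. L. (2009). A corrected AIC for the selection of seemingly unrelated regressions models. arXiv:0906.0708.

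[10] Mitchell, J. D., Allman, E. S. and Rhodes, J. A. (2022). A generalized AIC for models with singularities and boundaries. arXiv:2211.04136.

[11] Drton, M. and Richardson, T. S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika* **91**, 383–392.

[12] Andersson, S. A., Marden, J. I. and Perlman, M. D. (1993). Totally ordered multivariate linear models. *Sankhyā A* **55**, 370–394.

[13] Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

[14] Matoušek, J. (2002). *Lectures on Discrete Geometry*, Theorem 6.2.1. New York: Springer.

[15] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.
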